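# GPTQ-2D by Induction: One Column Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** GPTQ-2D performs two-sided adaptive rounding of a weight matrix with cubic work. Chen, Hoefler, and Alistarh proved that its output equals that of the quartic sweep over the vectorized matrix. Their proof reorders the vectorized sweep and then reconstructs the feedback that reaches each entry. We give a proof that needs neither step. The two algorithms treat the first column alike, and each then continues as itself on the same smaller matrix. The argument works directly from the pseudocode and uses no lemma. It covers local quantizers and super-entries, and it extends to any number of Kronecker factors.

## 1 Introduction

Adaptive rounding compresses a neural network by letting later weights compensate for the errors made on earlier ones. For a weight matrix $X\in\mathbb R^{m\times n}$, the two-sided version looks for $Z\in\mathbb Z^{m\times n}$ with a small value of

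$$\|A(Z-X)B\|_{\mathrm F}^2. \tag{1}$$

The nonsingular matrices $A$ and $B$ weigh the output and input channels. GPTQ (Frantar et al., 2023) treats the case $A=I$.

For general $A$, one can run GPTQ on the vector of all $mn$ weights, at a cost of $O(m^2n^2)$. GPTQ-2D (Chen et al., 2026) instead sweeps the $m+n-1$ anti-diagonals with $O(mn\max(m,n))$ work. The main theorem of that paper says that the two outputs are equal.

The two algorithms differ both in the order of rounding and in the way an error reaches later entries. The original proof handles the first difference with a dependency graph and the second with an entrywise calculation. We observe that both differences vanish for the first column. Each algorithm rounds it from top to bottom and adds the same rank-one matrix to the other columns. Induction on the number of columns then gives the theorem. The algorithms and theorems below are due to Chen et al., and our contribution is the proofs.

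## 2 Related Work

**One-sided rounding and recursion.** GPTQ agrees with LDLQ (Chee et al., 2023) and with the nearest plane algorithm of Babai (1986). Birnick (2026) gives a short proof of the latter equivalence by putting both algorithms in recursive form. We borrow that strategy.

**Kronecker-factored rounding.** BoA (Kim et al., 2025) nests one GPTQ sweep inside another. YAQA (Tseng et al., 2026) analyzes the dependencies between entries and rounds an anti-diagonal at a time. FastKron (Birnick and Saab, 2026) reaches cubic work by recursively halving the range of anti-diagonals, and one of its variants halves the rows or columns. Its equivalence theorem concerns four algorithms, none of which is GPTQ-2D.

**Correctness of GPTQ-2D.** The only earlier proof that we know is that of Chen et al. (2026, Sections 4.1 and 4.2). Their Appendix B.1 also notes that the vectorized sweep can be organized column by column, as in BoA. That observation is the first half of our induction step, and we verify it again below. The second half shows that the parallel algorithm obeys the same recursion. It views an anti-diagonal sweep as a series of staggered column sweeps, an idea familiar from loop parallelization (Lamport, 1974).

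## 3 Preliminaries

This section defines the reference sweep (Section 3.1) and its two-sided instance (Section 3.2). As in the original theorem, arithmetic is exact. The function `round` returns a nearest integer, with any fixed rule for ties. Index ranges include both ends, and an update over an empty range does nothing.

### 3.1 One-Dimensional Adaptive Rounding

Algorithm 1 takes a vector $x\in\mathbb R^N$ and a feedback matrix $F\in\mathbb R^{N\times N}$. The matrix $F$ is unit lower triangular, meaning lower triangular with $F_{k,k}=1$. We call $e$ the error vector of the run.

**Algorithm 1** (one-dimensional adaptive rounding).

```
1  y ← x
2  for k = 1, …, N:
3      z[k] ← round(y[k]);  e[k] ← z[k] − y[k]
4      y[k:N] += F[k:N, k] · e[k]
5  return z
```

### 3.2 Two-Sided Matrix Rounding

An *instance* $(X,L,U)$ consists of $X\in\mathbb R^{m\times n}$, a unit lower triangular $L\in\mathbb R^{m\times m}$, and a unit upper triangular $U\in\mathbb R^{n\times n}$. Let $\operatorname{vec}(X)$ stack the columns of $X$. The *vectorized sweep* is Algorithm 1 with

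$$x=\operatorname{vec}(X),\qquad F=U^\top\otimes L.$$

For the objective in Eq. (1), one takes $L$ and $U^\top$ to be the triangular LDL factors of $(A^\top A)^{-1}$ and $(BB^\top)^{-1}$. The proofs do not depend on this choice.

## 4 Theoretical Results

Section 4.1 proves the main theorem, and Section 4.2 compares the proof with the original. Section 4.3 treats other quantizers and schedules, and Section 4.4 treats tensors.

### 4.1 GPTQ-2D Algorithm

Algorithm 2 is Algorithm 3 of Chen et al. (2026), with its temporary product written out in Lines 5 and 6. Each iteration of the outer loop is a *stage*.

**Algorithm 2** (GPTQ-2D).

```
1  Y ← X;  C ← 0
2  for s = 2, …, m+n:
3      for all entries (i,j) with i+j = s, in parallel:
4          Z[i,j] ← round(Y[i,j]);  E[i,j] ← Z[i,j] − Y[i,j]
5          C[i:m, j]   += L[i:m, i] · E[i,j]          ▷ fold
6          Y[i+1:m, j] += L[i+1:m, i] · E[i,j]        ▷ push down
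7      for all entries (i,j) with i+j = s, in parallel:
8          Y[i, j+1:n] += C[i,j] · U[j, j+1:n]        ▷ push right
9  return Z
```

The entries of a stage have distinct rows and distinct columns, so the parallel loops have no conflicts. There are $m+n-1$ stages. Each entry causes at most $2m+n$ scalar updates, which gives $O(mn\max(m,n))$ work.

**Theorem 1** (Chen et al., 2026, Theorem 1). *On every instance $(X,L,U)$, the vectorized sweep returns $\operatorname{vec}(Z)$, where $Z$ is the output of GPTQ-2D.*

**Proof.** Let $z$ and $e$ be the output and the error vector of Algorithm 1 on the first column of $X$, with feedback $L$. Write

$$U=\begin{pmatrix}1&u\\0&U'\end{pmatrix},\qquad X'=X_{:,\,2:n}+(Le)\,u .$$

We show that each algorithm returns $z$, followed by its own output on $(X',L,U')$. The latter output is empty when $n=1$, so the theorem follows by induction on $n$.

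*The vectorized sweep.* Its feedback matrix is

$$U^\top\otimes L=\begin{pmatrix}L&0\\u^\top\otimes L&U'^\top\otimes L\end{pmatrix}. \tag{2}$$

So its first $m$ steps produce $z$ and $e$, and they add $(u^\top\otimes L)e=\operatorname{vec}((Le)u)$ to the other coordinates. Its remaining steps are the vectorized sweep on $(X',L,U')$.

*GPTQ-2D.* Nothing is pushed right into the first column. There, Lines 4 and 6 carry out Algorithm 1 with feedback $L$, so they produce $z$ and $e$. Entry $(i,1)$ pushes right after $e_1,\ldots,e_i$ have been folded, so it adds $(Le)_i\,u$ to $Y_{i,\,2:n}$. None of these entries has been rounded yet, and an entry of $Y$ is used only when it is rounded. We may therefore make these additions at the start, which replaces $X_{:,\,2:n}$ by $X'$. The first column has no other effect on the later columns, whose instructions are those of GPTQ-2D on $(X',L,U')$, one stage late. ∎

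### 4.2 Comparison of the Proofs

The original proof is short once the material of its Section 4.1 is available. The proof above replaces both that material and the calculation that follows it. Table 1 lists the steps.

**Table 1.** Steps in the two proofs of Theorem 1. Numbers in the left column refer to Chen et al. (2026).

| Original proof | This proof |
|---|---|
| Derive the corrected matrix $X+LEU$ and its rank-one updates (Eqs. 10, 11) | Read off the first block column of $U^\top\otimes L$ |
| Form the dependency graph, and use that all its topological orders give the same rounding (Section 4.1) | Not needed |
| Expand the pushes into a general entry, and match them with $LE$ for a stage-dependent $E$ (Eqs. 13–15) | Evaluate the buffer in the first column only |
| Recombine the two sums into $(LEU)_{i,j}$ (Eq. 16) | Not needed |
| Induct, implicitly, over the stages | Induct over the columns, making one batch of additions earlier |

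In particular, we never change the order in which either algorithm rounds, and we need no formula for the value at which a general entry is rounded.

### 4.3 Other Variants

The same proof covers the generalizations that Chen et al. attach to their theorem.

**Local quantizers.** We used no property of `round` except that it is a function. Each position may therefore have its own deterministic quantizer, with any scaling or clipping. A position keeps its quantizer when the first column is removed.

**Super-entries.** Let the entries of $X$ be $p\times q$ blocks, each quantized as a unit. Let $L$ and $U$ be block triangular, with blocks of sizes $p\times p$ and $q\times q$ and identity blocks on their diagonals. The vectorized sweep visits the blocks in column-major order. An error at $(a,b)$ adds $L_{i,a}E_{a,b}U_{b,j}$ at $(i,j)$. The first block column of Eq. (2) now consists of the maps $e\mapsto Le$ and $e\mapsto (Le)u$, and the trailing block is again the feedback for $L$ and $U'$. The proof then applies as written.

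**Delayed updates.** Split Lines 5, 6, and 8 into updates from one source entry to one target entry. Count the addition of $E_{i,j}$ to $C_{i,j}$ as part of rounding $(i,j)$. Suppose that every other update runs once, after its source is rounded and before its target is rounded. This is the condition that Chen et al. (2026, Section 5.1) establish for their blocked implementation. Under it, the first column still produces $z$ and $e$, and its pushes still deliver $(Le)u$ in time. The schedule of the remaining columns satisfies the same condition. So the induction proves Theorem 1 for all such schedules at once.

### 4.4 Higher-Dimensional Extension

Now let $X\in\mathbb R^{n_1\times\cdots\times n_D}$, with a unit lower triangular $L^{(d)}\in\mathbb R^{n_d\times n_d}$ for each mode $d$. We index the entries by $i=(i_1,\ldots,i_D)$ and write $|i|=i_1+\cdots+i_D$. In $\operatorname{vec}(X)$, the index $i_1$ varies fastest and $i_D$ slowest. The vectorized sweep is Algorithm 1 on $\operatorname{vec}(X)$ with

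$$F=L^{(D)}\otimes\cdots\otimes L^{(1)}.$$

Algorithm 3 restates Algorithm 4 of Chen et al. (2026). Its buffers $C^{(0)},\ldots,C^{(D)}$ have the shape of $X$.

**Algorithm 3** (buffered $D$-sided rounding).

```
1  C⁽⁰⁾, …, C⁽ᴰ⁾ ← 0
2  for s = D, …, n_1 + … + n_D:
3      for all i with |i| = s, in parallel:
4          Y[i] ← X[i] + C⁽¹⁾[i] + … + C⁽ᴰ⁾[i]
5          Z[i] ← round(Y[i]);  C⁽⁰⁾[i] ← Z[i] − Y[i]
6      for d = 1, …, D:
7          for all i with |i| = s and all v = i_d, …, n_d, in parallel:
8              C⁽ᵈ⁾[i with i_d replaced by v] += L⁽ᵈ⁾[v, i_d] · C⁽ᵈ⁻¹⁾[i]
9  return Z
```

**Theorem 2** (Chen et al., 2026, Theorem 2). *For every $D$, the vectorized sweep returns $\operatorname{vec}(Z)$, where $Z$ is the output of Algorithm 3.*

Appendix A proves this by removing the first slice in place of the first column. The mode products and the telescoping sum of the original proof do not appear.

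The algorithm has $1+\sum_d(n_d-1)$ stages. Each entry causes at most $\sum_d n_d$ updates, so the work is $O\big((\prod_d n_d)\max_d n_d\big)$ for fixed $D$.

## 5 Conclusion

GPTQ-2D and the vectorized sweep satisfy the same recursion: round the first column, add a rank-one correction to the rest, and repeat. This proves their equivalence. It also accounts for the $m+n-1$ stages, since the first column takes $m$ stages and each further column runs one stage behind the previous one.

## Appendix A. Proof of Theorem 2

Step $k$ of Algorithm 1 sets $y_k=z_k$, and later steps do not change $y_k$. Every run therefore ends with $z=x+Fe$.

**Proof.** We induct on $n_1+\cdots+n_D$, and we prove along with the theorem that

$$X_i+C^{(D)}_i=Z_i\quad\text{at the end of the stage that rounds } i. \tag{3}$$

For $D=0$, the tensor is a single number and $F=1$. Both algorithms round that number, and Line 5 gives Eq. (3).

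Let $D\ge1$. Slice $v$ consists of the entries with $i_D=v$. Write

$$K=L^{(D-1)}\otimes\cdots\otimes L^{(1)},\qquad L^{(D)}=\begin{pmatrix}1&0\\\ell&L'\end{pmatrix},\qquad F=\begin{pmatrix}K&0\\\ell\otimes K&L'\otimes K\end{pmatrix}.$$

Let $x$ be the vectorized first slice. Let $z$ and $e$ come from Algorithm 1 on $x$ with feedback $K$, and put $r=z-x=Ke$. We also regard $r$ as a slice. Form $X'$ from slices $2,\ldots,n_D$ of $X$ by adding $L^{(D)}_{v,1}\,r$ to slice $v$, and give it the factors $L^{(1)},\ldots,L^{(D-1)},L'$. By the block form of $F$, the vectorized sweep returns $z$, followed by its own output on $X'$.

In Algorithm 3, only the updates with $d=D$ cross between slices. For $i$ in the first slice, $C^{(D)}_i$ is still zero when $i$ is rounded. Apart from the updates with $d=D$, this slice thus runs Algorithm 3 with $D-1$ modes. By induction it produces $z$, and $C^{(D-1)}_i=r_i$ when Line 8 reads it with $d=D$.

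That line sets $C^{(D)}_i=r_i$, which is Eq. (3) on the first slice. It also adds $L^{(D)}_{v,1}\,r_i$ to $C^{(D)}$ at the matching entry of each slice $v\ge2$, before that entry is rounded. The algorithm and Eq. (3) use $C^{(D)}$ only through the sum $X+C^{(D)}$, so we may add these amounts to $X$ at the start instead. The later slices, if there are any, then run Algorithm 3 on $X'$, one stage late. The induction hypothesis for $X'$ completes both claims. ∎
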